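# Beyond polylogarithmic savings in approximating maximum bicliques and cliques

Claude

*Autonomous unpublished manuscript*

**Abstract** The largest biclique or clique of a graph with $N$ vertices is trivial to approximate within a factor $N$. To our knowledge, all known polynomial-time algorithms save only a polylogarithmic factor over this bound. In this paper, we give randomized polynomial-time algorithms with approximation ratio (1) $N/(\log N)^{\Omega(\log\log N)}$ for the maximum-edge biclique problem, and (2) $N/2^{\Omega(\sqrt{\log N})}$ for the maximum balanced biclique problem. We start from the description of bicliques as nonnegative rank-one matrices, and minimize high entrywise norms over a semidefinite relaxation. If the minimum is small, the solution exhibits an almost complete subgraph. If it is large, the optimality conditions lead to a subset in which a given unknown biclique has higher density. Finally, we show that the same method approximates the maximum clique and the chromatic number within $N/2^{\Omega(\sqrt{\log N})}$. For $N$ large and $2\le K\le 2^{\sqrt{\log N}}$, it finds a clique of size $N^{\Omega(1/\log K)}$ in any graph containing one of size $N/K$, whereas earlier exponents were of order $1/K$.

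**Keywords** Maximum-edge biclique problem · Balanced biclique · Maximum clique · Approximation algorithm · Semidefinite programming

## 1 Introduction

Binary relations, such as the occurrence of words in documents, are often explored by looking for large complete bipartite subgraphs, or *bicliques*. Finding a biclique with as many edges as possible is NP-hard [19]. Gillis and Glineur [9] showed that this problem is equivalent to a nonnegative rank-one approximation problem, and derived from it a heuristic that performs well in experiments. Their analysis guarantees that the output is a biclique, but does not bound its size.

Very little is known about the size that can be guaranteed in polynomial time. On a graph with $N$ vertices, the largest star is within a factor $N$ of the optimum, and enumeration saves a further factor of about $\log N$. Manurangsi [18] recently saved about $(\log N)^3$ for balanced bicliques, and asked whether a similar saving is possible for the number of edges. For cliques, a saving of about $(\log N)^3$ is due to Feige [8], and to our knowledge it has not been improved since 2004.

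We show that a convex relaxation of the rank-one formulation saves more than any power of $\log N$ in all three problems. The results are asymptotic: the constants are large, and we make no claim of practical efficiency.

### 1.1 Outline of the paper

Section 2 recalls the biclique problems and a rank-one formulation. In Sect. 3, we attach a convex program to a pair of vertex sets and prove that its solution either exhibits an almost complete pair, or allows us to increase the density of an unknown biclique. Sections 4 and 5 iterate this alternative. They give randomized polynomial-time algorithms with the following guarantees:

- The maximum balanced biclique is approximated within $N/2^{\Omega(\sqrt{\log N})}$ (Theorem 3).
- The maximum-edge biclique is approximated within $N/2^{\Omega((\log\log N)^2)}$ (Theorem 4). This answers the question of [18], with a randomized algorithm.
- The maximum clique and the chromatic number are approximated within $N/2^{\Omega(\sqrt{\log N})}$ (Theorem 5 and Corollary 1).

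Earlier algorithms, and the origin of the ideas we use, are discussed in Sects. 4.2 and 5.

### 1.2 Notation

We write $\log$ for the logarithm in base two and $\ln$ for the natural logarithm. The input graph $G=(V,E)$ has $N$ vertices, and $H=1+\ln N$.

For a vector or matrix $Z$, $\operatorname{avg}(Z)$ is the average of its entries. All norms are entrywise and normalized:
$$\|Z\|_k=\operatorname{avg}(|Z|^{\circ k})^{1/k}.$$
In particular, $\|Z\|_k$ is nondecreasing in $k$. The conjugate exponent is $k^*=k/(k-1)$. The symbols $Z\circ Z'$, $Z^{\circ k}$ and $Z_+$ denote the entrywise product, power and positive part. We write $Z\succeq Z'$ when $Z-Z'$ is positive semidefinite.

## 2 Maximum biclique problems

Let $G$ be bipartite with sides $V_1$ and $V_2$, and with at least one edge. A biclique is a pair $(S_1,S_2)$, with $S_i\subseteq V_i$, such that every vertex of $S_1$ is adjacent to every vertex of $S_2$. The *maximum-edge* biclique problem maximizes $|S_1||S_2|$, and the *maximum balanced* biclique problem maximizes $\min(|S_1|,|S_2|)$.

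A randomized algorithm approximates a problem within $R$ if it always returns a feasible solution whose value, with probability at least $2/3$, is within a factor $R$ of the optimum. Assuming the Small Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, neither problem can be approximated in polynomial time within $N^{1-\epsilon}$ for any $\epsilon>0$ [17]. The question is therefore how large a subpolynomial factor can be saved.

For $k>1$, consider
$$\min_{u,v\ge0}\ \|uv^T\|_k\quad\text{such that}\quad \operatorname{avg}(u)=\operatorname{avg}(v)=1,\quad u_xv_y=0\ \text{ for all } xy\notin E. \tag{1}$$
The supports of a feasible pair form a biclique. If it has $s$ edges, Hölder's inequality gives
$$\|uv^T\|_k\ge\big(|V_1||V_2|/s\big)^{1-1/k},$$
with equality exactly when $u$ and $v$ are constant on their supports. The minimizers of (1) are thus the rescaled maximum-edge bicliques.

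For $k=2$, this is the formulation of [9], up to scaling, with the penalty on non-edges replaced by a constraint; see also [7] for exact penalties. The value of $k$ does not affect the minimizers of (1). It does matter once the rank-one condition is relaxed, and we will let it grow with $N$.

## 3 A convex relaxation with high entrywise norms

We replace the vector $f=(u,v)$ and the matrix $ff^T$ by a vector $p$ and a matrix $X\succeq pp^T$. We then minimize the norms of the two diagonal blocks of $X$.

To see why this helps, suppose that $p$ is the all-ones vector. The matrix $X-pp^T$ is positive semidefinite and equals $-1$ on every non-edge. Its entrywise powers are also positive semidefinite. Hence, unless non-edges are exponentially rare in $k$, a diagonal block of $X$ has $k$-norm noticeably above one. If this happens at the minimizer, the optimality conditions force *every* biclique to be correlated with the large entries of $X$.

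*Example 1* Split each side into $g$ equal groups, and each group into $K$ equal classes. Let two vertices on opposite sides be nonadjacent when they have the same group index and different class indices. Choosing one class index for each group gives a biclique containing a fraction $1/K$ of each side.

Let $X$ be the average of $ff^T$ over these choices. Its entries are $K$ within a class, $0$ between different classes of a group, and $1$ elsewhere. The $k$th power of the $k$-norm of a diagonal block is $1-1/g+K^{k-1}/g$. This is large unless $g$ is large, in which case the graph is almost complete. Moreover, the largest entries of a row identify a class.

### 3.1 Additional definitions and notations

A *state* is a pair $(U_1,U_2)$ of nonempty vertex sets. We treat two cases together:

- In the *bipartite case*, $U_i\subseteq V_i$, and a *target* is a biclique $(S_1,S_2)$.
- In the *symmetric case*, used in Sect. 5, $G$ is any graph, $V_1=V_2=V$ and $U_1=U_2$. A target is a clique $S_1=S_2$, and all parameters are the same for $i=1,2$.

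A pair $(x,y)\in U_1\times U_2$ is *missing* if $x$ and $y$ are distinct and nonadjacent. The *densities* of a target are $\sigma_i=|S_i\cap U_i|/|U_i|$. The target is used only in the analysis.

Let $\mathcal F$ be the set of pairs $(p,X)$, indexed by $U_1\cup U_2$ and with $X$ symmetric, such that
$$\begin{aligned}
&X\succeq pp^T,\qquad 0\le X_{xy}\le 8N^2\ \text{ for all }x,y,\\
&X_{xy}=0\ \text{ for all missing pairs},\qquad \operatorname{avg}(p|_{U_i})\ge1\ \text{ for }i=1,2.
\end{aligned}$$
This set is convex and compact. We write $X_i$ for the block of $X$ indexed by $U_i\times U_i$.

Given a target with positive densities, let $f$ equal $1/\sigma_i$ on $S_i\cap U_i$ and zero elsewhere. Then $(f,ff^T)\in\mathcal F$.

The parameters are an odd integer $q\ge3$, positive integers $a_1,a_2$, and thresholds $\lambda_1,\lambda_2$. Each $\lambda_i$ is either $1+1/a_i$ or an integer in $[2,N]$. We set $k_i=a_iq$, and call the parameters *admissible* if
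$$k_i\le N\qquad\text{and}\qquad \lambda_i^{k_i}\ge H^{16}\qquad(i=1,2). \tag{2}$$
Admissibility is assumed throughout this section. Note that $\ln\lambda_i\ge1/(2a_i)$ and $\lambda_i^{k_i}\ge 2^q$.

The convex program is
$$\min_{(p,X)\in\mathcal F}\ F(X)=e_1^2+e_2^2,\qquad\text{where}\quad e_i=\big(\|X_i\|_{k_i}^{k_i}-\lambda_i^{k_i}\big)_+. \tag{CR}$$
We call a feasible point *flat* if $e_1<1$ and $e_2<1$.

### 3.2 Key lemmas

The first lemma is a matrix form of the spectral positivity argument of Kelley and Meka [15].

**Lemma 1** *If $Y\succeq0$ and $q$ is an odd positive integer, then $\|Y\|_q\le2^{1/q}\|Y_+\|_q$.*

*Proof* By the Schur product theorem, $Y^{\circ q}\succeq0$, so the sum of its entries is nonnegative. Since $q$ is odd, this says that $\|(-Y)_+\|_q^q\le\|Y_+\|_q^q$. Adding $\|Y_+\|_q^q$ to both sides gives the result. □

The second lemma converts a weight vector into a subset.

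**Lemma 2** *Let $|U|=n\le N$, let $S\subseteq U$ have density $\sigma>0$, and let $f$ be its indicator vector divided by $\sigma$. Let $k>1$, and let $g\ge0$ satisfy $\|g\|_{k^*}=1$. Order $U$ so that $g_1\ge\dots\ge g_n$, and let $C_j$ consist of the first $j$ elements. Then, for some $j$,*
$$\frac{|S\cap C_j|}{\sigma j}\Big(\frac jn\Big)^{1/k}\ \ge\ H^{-1/k}\operatorname{avg}(f\circ g).$$

*Proof* Let $\psi$ be the maximum of the left-hand side, so that $|S\cap C_j|\le\psi\sigma n^{1/k}j^{1-1/k}$ for all $j$. Put $g_{n+1}=0$. Summation by parts and the inequality $j^{1-1/k}-(j-1)^{1-1/k}\le j^{-1/k}$ give
$$\sum_{x\in S}g_x=\sum_{j=1}^n(g_j-g_{j+1})\,|S\cap C_j|\ \le\ \psi\sigma n^{1/k}\sum_{j=1}^n g_j\,j^{-1/k}.$$
By Hölder's inequality, the last sum is at most $n^{1/k^*}H^{1/k}$. Dividing by $\sigma n$ proves the claim. □

Finally, (CR) can be solved accurately enough for its optimality conditions to be used.

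**Lemma 3** *One can compute in time polynomial in $N$ a rational point $(p,X)\in\mathcal F$ such that*
$$\langle\nabla F(X),X'-X\rangle\ge-\frac1{4N}\qquad\text{for all }(p',X')\in\mathcal F. \tag{3}$$

*Proof* This is a standard use of the ellipsoid method; see Appendix A. □

### 3.3 Flat solutions and almost complete pairs

Define
$$\mu_i=\frac{(1-1/\lambda_i)^2}{2\lambda_i}\qquad\text{and}\qquad\beta_i=\frac{2\lambda_i^{3a_i}}{a_i}. \tag{4}$$
These numbers do not depend on $q$.

**Theorem 1** *Let $(p,X)\in\mathcal F$ be flat, and let $U_i'=\{x\in U_i: p_x\ge1/\lambda_i\}$. Then $|U_i'|\ge\mu_i|U_i|$, and the fraction of missing pairs in $U_1'\times U_2'$ is at most*
$$\frac{(\beta_1\beta_2)^{(q-1)/2}}{\mu_1\mu_2}. \tag{5}$$

*Proof* Flatness implies
$$\|X_i\|_{k_i}\le2^{1/k_i}\lambda_i. \tag{6}$$

Let $h$ be the indicator vector of $U_i'$ in $U_i$. The entries of $p$ on $U_i\setminus U_i'$ are below $1/\lambda_i$, so $\operatorname{avg}(p|_{U_i}\circ h)\ge1-1/\lambda_i$. Using $X\succeq pp^T$, the Cauchy–Schwarz inequality and (6), we obtain
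$$(1-1/\lambda_i)^2\le\operatorname{avg}(X_i\circ hh^T)\le\|X_i\|_2\operatorname{avg}(h)\le2\lambda_i\operatorname{avg}(h).$$
This is the first claim.

Let $D$ be the diagonal matrix with $D_{xx}=1/p_x$ on $U_1'\cup U_2'$ and zeros elsewhere, and set
$$Y=D(X-pp^T)D\succeq0.$$
Let $Y_i$ be its block on $U_i\times U_i$, and $Y_{12}$ its block on $U_1\times U_2$. Bernoulli's inequality gives $t-1\le t^a/a$ for $t\ge0$ and integers $a\ge1$. For $x,y\in U_i'$, we therefore have
$$Y_{xy}=\frac{X_{xy}}{p_xp_y}-1\ \le\ \lambda_i^2X_{xy}-1\ \le\ \frac{\lambda_i^{2a_i}}{a_i}X_{xy}^{a_i}.$$
The other entries of $Y_i$ are zero. By Lemma 1, (6) and $k_i=a_iq$,
$$\|Y_i\|_{q-1}\le\|Y_i\|_q\le2^{1/q}\,\frac{\lambda_i^{2a_i}}{a_i}\,\|X_i\|_{k_i}^{a_i}\le2^{2/q}\,\frac{\lambda_i^{3a_i}}{a_i}\le\beta_i .$$

The matrix $Y^{\circ(q-1)}$ is positive semidefinite. Apply the Cauchy–Schwarz inequality for its bilinear form to the uniform distributions on $U_1$ and $U_2$. This gives
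$$\operatorname{avg}\big(Y_{12}^{\circ(q-1)}\big)\le\big(\|Y_1\|_{q-1}\|Y_2\|_{q-1}\big)^{(q-1)/2}\le(\beta_1\beta_2)^{(q-1)/2}.$$
Since $q-1$ is even, all entries averaged on the left are nonnegative. Each missing pair in $U_1'\times U_2'$ has $Y_{xy}=-1$ and so contributes an entry equal to one. The bound (5) follows from $|U_1'||U_2'|\ge\mu_1\mu_2|U_1||U_2|$. □

### 3.4 Non-flat solutions and density increments

When the computed point is not flat, we perform the following *restriction step*.

1. Choose $i\in\{1,2\}$ uniformly. For $x\in U_i$, let $r_x=\sum_{y\in U_i}X_{xy}^{k_i}$.
2. With probability $1/2$, use $r$ as a score vector. Otherwise, draw $x\in U_i$ with probability proportional to $r_x$, and use row $x$ of $X_i$ as the score vector.
3. Draw $j\in\{1,\dots,N^2\}$ with probability proportional to $1/j$. Replace $U_i$ by the set $C$ of its $\min(j,|U_i|)$ elements of highest score.

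Ties are broken in a fixed order. In the symmetric case, both sets are replaced by $C$. The vector $r$ is nonzero because $\operatorname{avg}(X_i)\ge1$.

Fix a target. Let $\Gamma=|S_i\cap C|/(\sigma_i|C|)$ be the factor by which its density changes on the chosen side. We call the step *good* if
$$\Gamma\,\Big(\frac{|C|}{|U_i|}\Big)^{1/k_i}\ \ge\ \lambda_i^{1/8}. \tag{7}$$
A good step therefore satisfies both
$$\Gamma\ge\lambda_i^{1/8}\qquad\text{and}\qquad|C|\ge\Gamma^{-k_i}|U_i|. \tag{8}$$

**Theorem 2** *Let $(p,X)\in\mathcal F$ satisfy (3), and suppose that it is not flat. Let $a=\max(a_1,a_2)$. For any target with $\sigma_1,\sigma_2\ge1/K$, the restriction step is good with probability at least*
$$\rho=\frac1{2^{14}a^3K^4H}.$$

*Proof* Apply (3) to the feasible point $(f,ff^T)$ of the target, and write $f_i=f|_{U_i}$. We obtain
$$\sum_{i=1}^2 2e_ik_i\Delta_i\ge-\frac1{4N},\qquad\text{where}\quad\Delta_i=\operatorname{avg}\big(X_i^{\circ(k_i-1)}\circ f_if_i^T\big)-\|X_i\|_{k_i}^{k_i}.$$
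Since $\max(e_1,e_2)\ge1$, some index $i$ has both $e_i>0$ and $\Delta_i\ge-1/(4N)$. The step chooses this index with probability $1/2$. From now on, $k,\lambda,\sigma$ and $f$ refer to this side.

Let $W=(X_i/\|X_i\|_k)^{\circ(k-1)}$, so that $\|W\|_{k^*}=1$, and let $\gamma=\lambda^{1/4}$. We have $\|X_i\|_k>\lambda>1$ and $1/N\le\lambda-1$. Hence
$$\operatorname{avg}(W\circ ff^T)=\|X_i\|_k+\frac{\Delta_i}{\|X_i\|_k^{k-1}}\ \ge\ \lambda-\frac{\lambda-1}4\ \ge\ \gamma^3. \tag{9}$$

Let $w_x$ be the $k^*$-norm of row $x$ of $W$. When $w_x>0$, let $g^x$ be this row divided by $w_x$. The vectors $w$ and $g^x$ have $k^*$-norm one, and $w_x^{k^*}$ is proportional to $r_x$. Thus sorting by the score vector is the same as sorting by $g=w$ or by $g=g^x$, according to the choice made in Step 2.

We claim that, with probability at least $\sigma^4/(128a^2)$, this vector satisfies
$$\operatorname{avg}(f\circ g)\ge\gamma. \tag{10}$$
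If $w$ satisfies (10), the probability is at least $1/2$. Otherwise, let $L$ be the set of $x$ for which $g^x$ satisfies (10), and let $\mathbf 1_L$ be its indicator vector. Let $P=\operatorname{avg}(w^{\circ k^*}\circ\mathbf 1_L)$ be the probability that the drawn row belongs to $L$.

The left-hand side of (9) is the average over $x$ of $f_xw_x\operatorname{avg}(f\circ g^x)$. The indices outside $L$ contribute at most $\gamma\operatorname{avg}(f\circ w)\le\gamma^2$. Since $f\le1/\sigma$ and $\operatorname{avg}(g^x)\le1$, the indices in $L$ contribute at most
$$\sigma^{-2}\operatorname{avg}(w\circ\mathbf 1_L)\le\sigma^{-2}P^{1/k^*}.$$
Consequently,
$$P^{1/k^*}\ge\sigma^2(\gamma^3-\gamma^2)\ge\frac{\sigma^2\ln\lambda}4\ge\frac{\sigma^2}{8a}.$$
As $k^*\le2$, we get $P\ge\sigma^4/(64a^2)$. A row is used with probability $1/2$, which proves the claim.

Assume now that (10) holds. By (2), $H^{1/k}\le\lambda^{1/16}$. Lemma 2 then gives a prefix, of some size $j_0$, for which the left-hand side of (7) is at least $\lambda^{3/16}$.

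This left-hand side is proportional to $|S_i\cap C|/|C|^{1-1/k}$. Every choice of $j$ with $j_0\le j\le\lambda^{1/16}j_0$ therefore gives a good step. These values of $j$ are at most $N^2$, and their total probability is at least
$$\frac{\ln(\lambda^{1/16})}{2H}\ge\frac1{64aH}.$$
Multiplying the three probabilities $1/2$, $\sigma^4/(128a^2)$ and $1/(64aH)$ completes the proof. □

## 4 Biclique finding algorithm

### 4.1 Description of the algorithm

The numbers $a_i$ and $\lambda_i$ are fixed during a run, while $q$ may depend on the current state.

---

**Algorithm 1** Biclique finding by density increments

**Require:** A bipartite graph $G$, a number $K\ge2$, parameters $a_i,\lambda_i$, and a rule giving an admissible $q$ for each state.

1. Set $(U_1,U_2)=(V_1,V_2)$ and $T=\lfloor32a\ln K\rfloor+1$, where $a=\max(a_1,a_2)$.
2. Repeat at most $T$ times:
   - Compute $(p,X)$ as in Lemma 3.
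   - If it is flat, go to line 4. Otherwise, perform a restriction step.
3. Return an arbitrary edge.
4. Form $U_1'$ and $U_2'$ as in Theorem 1. Sort $U_1'$ by increasing number of non-neighbors in $U_2'$.
5. For each $t$, form the biclique consisting of the first $t$ vertices and their common neighbors. Return the best one.

---

The output is always a biclique. Suppose that the fraction of missing pairs at line 4 is at most $\delta$. The first $t$ vertices then have at most $t\delta|U_2'|$ non-neighbors in $U_2'$ altogether. Hence line 5 examines a biclique with sides of sizes
$$t\quad\text{and at least}\quad|U_2'|/2,\qquad\text{for every positive integer }t\le\min\Big(|U_1'|,\frac1{2\delta}\Big). \tag{11}$$

We call a run *good*, for a given target, if it reaches line 4 and all its restriction steps are good.

**Lemma 4** *If a target has initial densities at least $1/K$, then the run is good with probability at least $\rho^T$. In a good run, the product of the factors $\Gamma$ on each side is at most $K$. Moreover,*
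$$|U_i|\ge K^{-\bar k_i}|V_i|$$
*throughout the run, where $\bar k_i$ is any upper bound on the values of $k_i$ used.*

*Proof* Good steps do not decrease densities, and densities are at most one. As long as all steps are good, the product of the factors $\Gamma$ on each side is therefore at most $K$. The bound on $|U_i|$ follows from (8).

Also by (8), side $i$ is chosen in at most $8\ln K/\ln\lambda_i\le16a\ln K$ of these steps. The first $T$ steps thus cannot all be good. Conditionally on a history of good steps, Theorem 2 shows that the next iteration either reaches line 4 or makes a good step with probability at least $\rho$. The result follows. □

All distributions in the restriction step are rational. Using polynomially many fair coins, each can be sampled so that every outcome keeps at least half its probability. This changes $\rho$ only by a constant factor.

### 4.2 Other algorithms

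For balanced bicliques, Chalermsook, Jiamjitrak and Orgo [5] gave a combinatorial algorithm with a polylogarithmic saving. Manurangsi [18] combined it with semidefinite rounding to reach the ratio $N/\tilde\Omega((\log N)^3)$, where $\tilde\Omega$ hides powers of $\log\log N$. For the number of edges, the best ratio recorded in [18] is $N/\tilde\Omega(\log N)$. Convex relaxations of the rank-one formulation were studied by Ames and Vavasis [2] for planted instances.

Our proofs use several known ideas. The set $\mathcal F$ is a variant of the doubly nonnegative relaxation of Schrijver [20]. Selecting a row of $X$ plays the role of conditioning on a vertex in the rounding of semidefinite hierarchies [3,6]. The use of odd moments to turn a downward deviation into an upward one, followed by a density increment, comes from the work of Kelley and Meka on arithmetic progressions [15]; see [14] for bipartite graphs.

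What we add is to apply this argument to the minimizer of a convex program. Condition (3) transfers the upward deviation from the computed matrix to every actual biclique. Each increment then costs one convex program of polynomial size and one random guess.

### 4.3 Results

#### 4.3.1 Balanced bicliques

**Theorem 3** *There is a randomized polynomial-time algorithm with the following property for all sufficiently large $N$. Let $2\le K\le2^{\sqrt{\log N}}$ be given. If $G$ contains a biclique with at least $N/K$ vertices on each side, then, with probability at least $1-2^{-N}$, the algorithm finds one with at least $N^{1/(500\log K)}$ vertices on each side.*

*In particular, the maximum balanced biclique can be approximated within $N/2^{\Omega(\sqrt{\log N})}$ in randomized polynomial time.*

*Proof* Take $a_1=a_2=100$ and $\lambda_1=\lambda_2=101/100$. Let $q$ be the largest odd integer not exceeding $\log N/(400\log K)$. Then $q\ge\sqrt{\log N}/400-2$, so the parameters are admissible for large $N$. By (4),
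$$\mu_i\ge2^{-15}\qquad\text{and}\qquad\beta_i\le2e^3/100<1/2.$$

Consider a good run for the assumed biclique. Since $K^{k_i}\le N^{1/4}$, Lemma 4 and Theorem 1 give
$$|U_i'|\ge2^{-15}N^{3/4}/K\ge\sqrt N.$$
By (5), the fraction of missing pairs is at most $\delta=2^{31-q}$. We apply (11) with $t=2^{q-32}$, which is at most $N^{1/400}$. Both sides of the resulting biclique have at least $t$ vertices, and $t\ge N^{1/(500\log K)}$ for large $N$.

Finally,
$$\log(\rho^{-T})=O\big(\log K\,(\log K+\log\log N)\big)=O(\log N).$$
Polynomially many independent runs thus include a good one with probability at least $1-2^{-N}$. The polynomial does not depend on $K$.

For the last statement, take $K=2^{\lfloor\sqrt{\log N}\rfloor}$. If the optimum is below $N/K$, a single edge is within a factor $N/K$ of it. Otherwise we find a solution of value $2^{\Omega(\sqrt{\log N})}$, while the optimum is at most $N$. □

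#### 4.3.2 Maximum-edge bicliques

The biclique found above may have fewer edges than a star, because both sides may have shrunk too much. We therefore treat the two sides differently. Small increments are accepted on $U_1$, but only large ones on $U_2$. Whenever $U_2$ shrinks, we increase $q$ to compensate.

**Theorem 4** *The maximum-edge biclique can be approximated within $N/2^{\Omega((\log\log N)^2)}$ in randomized polynomial time.*

*Proof* We may assume that $N$ is large. Set
$$b=\Big\lfloor\frac{\log\log N}{10}\Big\rfloor,\qquad B=2^b,\qquad K=B^b=2^{b^2}.$$
We prove the ratio $N/K$. If an optimal biclique has a side with fewer than $N/K$ vertices, the largest star achieves this ratio. Otherwise, we take that biclique as the target. Since the optimum is at most $N^2$, it suffices to find a biclique with $KN$ edges.

Choose
$$a_1=B^6,\qquad\lambda_1=1+B^{-6},\qquad a_2=1,\qquad\lambda_2=B.$$
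In each state, let $q$ be the smallest odd integer such that
$$B^q\ge K^{200}N/|U_2|. \tag{12}$$
Then $200b\le q\le200b+\log N+2$, so $k_i\le N$. Moreover, $H\le2^{10b+10}$, which gives $H^{16}\le2^q\le\lambda_i^{k_i}$. The parameters are therefore admissible.

Consider a good run. We first bound $q$. The quantity
$$z=2+\log_B\big(K^{200}N/|U_2|\big)$$
is at least $q$, and is initially at most $201b+2$. It changes only when side 2 is restricted. By (8) and $k_2=q$, its new value is then at most
$$z+q\log_B\Gamma\ \le\ z\,(1+\log_B\Gamma)\ \le\ z\exp(\log_B\Gamma).$$
The product of these factors $\Gamma$ is at most $B^b$. Throughout the run, we thus have
$$q\le(201b+2)\,e^b\le B^2.$$

It follows that $k_1\le B^8$. Since $B\le(\log N)^{1/10}$, Lemma 4 gives
$$|U_1|\ge NK^{-1-B^8}\ge N^{3/4}.$$

For large $B$, (4) yields
$$\mu_1\ge B^{-13},\qquad\mu_2\ge2B^{-2},\qquad\beta_1\beta_2\le\frac{2e^3}{B^6}\cdot2B^3\le B^{-2}.$$
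By Theorem 1, the fraction of missing pairs at line 4 is at most $\delta=B^{16-q}/2$. Let $t=B^{q-16}$. Then
$$t\le B^{B^2}\le B^{-13}N^{3/4}\le|U_1'|,$$
so (11) applies. By (12), the number of edges of the corresponding biclique is at least
$$t\,|U_2'|/2\ \ge\ B^{q-18}|U_2|\ \ge\ B^{-18}K^{200}N\ \ge\ KN.$$

Finally, $T=O(B^6b^2)$ and $\log(1/\rho)=O(b^2)$, so $\rho^T\ge1/N$ for large $N$. We perform polynomially many runs, and return the best of their outputs and the largest star. □

## 5 Maximum clique and graph coloring

For a clique of size $N/K$, with $K$ fixed, subgraph removal [4] and semidefinite rounding [1] find cliques of size $N^{\Theta(1/K)}$. Similarly, the algorithm of Karger, Motwani and Sudan [13] colors $K$-colorable graphs with $N^{1-\Theta(1/K)}$ colors. For general graphs, the best ratio we know of is $O(N(\log\log N)^2/(\log N)^3)$, both for the maximum clique [8] and for the chromatic number [11].

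The symmetric case of Sect. 3 replaces $1/K$ by $1/\log K$ in these exponents.

**Theorem 5** *There is a randomized polynomial-time algorithm with the following property for all sufficiently large $N$. Let $2\le K\le2^{\sqrt{\log N}}$ be given. If a graph on $N$ vertices contains a clique of size at least $N/K$, then, with probability at least $1-2^{-N}$, the algorithm finds a clique of size at least $N^{1/(500\log K)}$.*

*In particular, the maximum clique can be approximated within $N/2^{\Omega(\sqrt{\log N})}$ in randomized polynomial time.*

*Proof* Run lines 1 and 2 of Algorithm 1 in the symmetric case, with the parameters of Theorem 3. Return a single vertex if no flat point is reached. Lemma 4 holds with the same proof, there now being only one set and one density.

A good run ends with a set $U'$ of at least $\sqrt N$ vertices, in which at most a fraction $\delta=2^{31-q}$ of the ordered pairs are missing. The complement of $G[U']$ has average degree at most $\delta|U'|$. The greedy algorithm for Turán's theorem then finds a clique of $G$ of size at least
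$$\frac{|U'|}{1+\delta|U'|}\ \ge\ \frac12\min\Big(|U'|,\frac1\delta\Big)=2^{q-32}.$$
The size bound, the number of runs and the approximation ratio follow as in Theorem 3. □

**Corollary 1** *For $N$ sufficiently large and $2\le K\le2^{\sqrt{\log N}/2}$, a $K$-colorable graph can be colored with at most $N^{1-1/(1000\log K)}+\sqrt N$ colors in randomized polynomial time. In particular, the chromatic number can be approximated within $N/2^{\Omega(\sqrt{\log N})}$ in randomized polynomial time.*

*Proof* Suppose that $n\ge\sqrt N$ vertices remain uncolored. They contain an independent set of size at least $n/K$, and $K\le2^{\sqrt{\log n}}$. Theorem 5, applied to the complement, finds an independent set of size at least $N^{1/(1000\log K)}$. Give it a new color and repeat. When fewer than $\sqrt N$ vertices remain, give each its own color. The total failure probability is at most $N2^{-\sqrt N}$.

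For the approximation ratio, take $K=2^{\lfloor\sqrt{\log N}/2\rfloor}$. If the chromatic number exceeds $K$, any proper coloring is within a factor $N/K$ of the optimum. Otherwise the first statement applies. □

*Remark 1 (Room for improvement)* The exponent $1/2$ of $\log N$ in the ratio of Theorem 5 cannot be raised above $3/4$ unless NP has randomized quasi-polynomial-time algorithms. This is a result of Khot and Ponnuswami [16], refining Håstad [12]. Moreover, Tulsiani [21] proved that the Lasserre hierarchy has integrality gap $N/2^{O(\sqrt{\log N\log\log N})}$ for independent sets, even after a superpolylogarithmic number of rounds. Our ratio matches this gap up to a factor $O(\sqrt{\log\log N})$ in the exponent.

## 6 Conclusion

We relaxed the nonnegative rank-one description of bicliques to a convex program involving high entrywise norms. Its solution either exhibits an almost complete subgraph or leads to a density increment. This gave randomized polynomial-time algorithms that save a factor $2^{\Omega((\log\log N)^2)}$ for maximum-edge bicliques, and a factor $2^{\Omega(\sqrt{\log N})}$ for balanced bicliques, cliques and colorings.

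We do not know whether the smaller saving for the number of edges is inherent to that problem. We also leave open whether the same ratios can be achieved deterministically.

## Appendix A: Proof of Lemma 3

Use as coordinates the entries of $p$ and the entries of the upper triangle of $X$ that are not forced to vanish. The set $\mathcal F$ is contained in a ball of polynomial radius, and membership of a rational point can be tested in polynomial time.

Consider the point with $p_x=2$, $X_{xx}=6N$, and all free off-diagonal entries equal to one. If each coordinate changes by at most $1/10$, the linear constraints still hold, and $X-pp^T$ remains diagonally dominant with positive diagonal. Hence $\mathcal F$ contains the ball of radius $1/10$ around this point.

The function $F$ is convex, and can be evaluated exactly at rational points in polynomial time. Since $k_i,\lambda_i\le N$, both $F$ and $\nabla F$ are Lipschitz near $\mathcal F$, with explicit constants of size $2^{\operatorname{poly}(N)}$.

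We use the fact that a convex function can be weakly minimized to accuracy $\epsilon$, in time polynomial in the input size and $\log(1/\epsilon)$, over a convex body given by a membership oracle and by inner and outer balls [10, Theorem 4.3.13]. Moving the resulting point slightly towards the center of the inner ball makes it exactly feasible. We can thus compute, in time $\operatorname{poly}(N,\log(1/\epsilon))$, a rational $(p,X)\in\mathcal F$ whose value is within $\epsilon$ of the minimum.

Choose $M=2^{\operatorname{poly}(N)}\ge1$ such that, for all $(p',X')\in\mathcal F$ and $t\in[0,1]$,
$$F\big(X+t(X'-X)\big)\le F(X)+t\,\langle\nabla F(X),X'-X\rangle+Mt^2.$$
This $M$ can be taken independent of $X$. The left-hand side is at least $F(X)-\epsilon$, so for $t>0$,
$$\langle\nabla F(X),X'-X\rangle\ge-\epsilon/t-Mt.$$
With $\eta=1/(4N)$, the choices $t=\eta/(2M)$ and $\epsilon=\eta^2/(4M)$ give (3). □
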